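\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\Orc}{\mathcal O}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Square-Root Law for Oracle Accuracy in Accelerated\\ Generalized Conditional Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a subpolynomial factor, how accurately the oracle of a generalized conditional gradient method must be evaluated. The objective is the sum of a convex, globally $\Lambda$-smooth function and a $\sigma$-strongly convex regularizer in an arbitrary norm, with $\kappa=\Lambda/\sigma\geq1$. A call with tolerance $\delta$ may return any point within distance $\delta$ of the exact oracle point. A deterministic multilevel method reduces a computable primal--dual gap to $\Lambda\varepsilon^2$ with $\kappa^{1/2+o(1)}$ calls per digit, and its tolerances satisfy $\sum_t\delta_t^{-2}\leq\kappa^{o(1)}\varepsilon^{-2}$. Thus the $k$th most accurate call needs only a tolerance of about $\varepsilon\sqrt k$, even when the errors are adversarial. In high-dimensional Euclidean spaces this accuracy is necessary for all $k$ up to order $\sqrt\kappa$, also for randomized methods. If a call costs $\delta^{-\gamma}$, the optimal dimension-free oracle cost is therefore $\kappa^{(2-\gamma)_+/4+o(1)}\varepsilon^{-\gamma}$. In contrast, deterministic methods that only refine their tolerance, and whose number of calls is independent of the dimension, pay order $\sqrt\kappa\,\varepsilon^{-\gamma}$. The method applies to entropic Jordan--Kinderlehrer--Otto steps with convex quadratic energies.
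\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\Phi(x),\qquad \Phi(x):=F(x)+T(x).
\end{equation}
Here $F$ is convex and $\Lambda$-smooth on $\R^m$, and $T$ is $\sigma$-strongly convex, both in one fixed norm. Let $\kappa=\Lambda/\sigma$. A generalized conditional gradient (GCG) method \cite{BLM,Bach} sees the regularizer only through the oracle
\begin{equation}\label{eq:oracle}
z(v):=\nabla T^*(v)=\argmin_x\{T(x)-\langle v,x\rangle\}.
\end{equation}
With the dual objective $f(v)=F^*(-v)+T^*(v)$, progress is certified by the \emph{stopping gap}
$$
S(v):=\Phi(z(v))+f(v).
$$

Chen and Xu \cite{CX} use this gap to stop an adaptive GCG method, for which they prove global linear and local accelerated convergence. Their oracle is exact and dominates the cost. They leave open the extension of the certificate and the analysis to approximate oracles. We study a quantitative form of this question. Suppose that call $t$ has a tolerance $\delta_t$, chosen by the method, and returns an arbitrary point within distance $\delta_t$ of $z(v)$. How small must the tolerances be to reach $S(v)\leq\Lambda\varepsilon^2$?

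The usual approach runs the last $\sqrt\kappa$ iterations of an accelerated method at a tolerance of order $\varepsilon$. Independent centered errors could be larger, because they average out. The errors of a coarse grid or a truncated kernel are systematic, and one would not expect such a gain for them. We show that it is available for arbitrary errors. For $\kappa\geq1$ and an initial dual gap at most $B$, where $B\geq\Lambda\varepsilon^2$, our deterministic method reaches $S(v)\leq\Lambda\varepsilon^2$ after $N$ calls, with
\begin{equation}\label{eq:law}
N\leq\omega\sqrt\kappa\,\log\frac{eB}{\Lambda\varepsilon^2},\qquad
\sum_{t=1}^N\frac1{\delta_t^2}\leq\frac{\omega}{\varepsilon^2},\qquad \omega=\kappa^{o(1)};
\end{equation}
see Theorem~\ref{thm:law}. In particular, the $k$th smallest tolerance is at least $\varepsilon\sqrt{k/\omega}$. Conversely, in high dimension every method needs $k$ calls with tolerance below $3\varepsilon\sqrt k$, for each $k\leq\lceil\sqrt\kappa/10\rceil$ (Theorem~\ref{thm:lower}).

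Suppose that a call costs $\delta^{-\gamma}$ with $\gamma>0$, and that work involving only $F$ is not charged. The optimal dimension-free cost is then
\begin{equation}\label{eq:optcost}
\kappa^{(2-\gamma)_+/4}\,\varepsilon^{-\gamma},
\end{equation}
up to a polylogarithmic factor in $\kappa$ for $\gamma\neq2$, and up to $\omega$ for $\gamma=2$. For $\gamma>2$, solving \eqref{eq:problem} costs no more than polylogarithmically many calls at the final accuracy. These savings require repeated returns to coarse tolerances. A deterministic method that only refines needs order $\sqrt\kappa$ calls at the final accuracy in high dimension (Theorem~\ref{thm:monotone}).

The method alternates two reductions. The first is the implicit primal--dual step
\begin{equation}\label{eq:implicit}
x^+=(1-\alpha)x+\alpha z(v^+),\qquad v^+=(1-\alpha)v-\alpha\nabla F(x^+).
\end{equation}
This step is again a problem of type \eqref{eq:problem}. Its condition number is $\alpha^2\kappa$, and its accuracy scale is larger by the factor $\alpha^{-1/2}$. Once its stopping gap is small, one accurate call can replace all the coarse answers used to solve it. Iterating \eqref{eq:implicit} reduces the dual gap, which can be smaller than the stopping gap by a factor of order $\kappa$. The second reduction converts dual gaps into a stopping gap without this loss, and so closes the recursion.

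With exact oracles, global acceleration under our assumptions is known from Nesterov's scheme \cite{Nesterov}; Burns and Liang \cite{BL} give a GCG form with a certificate. Accelerated methods with inexact gradients are analyzed in \cite{dAspremont,SLB,DGN}. The error accumulation proved in \cite{DGN} concerns errors in a lower model of the objective, whereas we measure the distance to the oracle point. Tolerance schedules for given iterations are optimized in \cite{VG,WWZ}. The closest results use randomized multilevel estimators \cite{RG,HCH}. Sidford and Zhang \cite{SZ} combine such estimators with stochastic acceleration in a quantum setting that corresponds to $\gamma=1$. Paing and Jacot \cite{PJ} show that, when accuracy is sufficiently expensive, randomized optimization has the cost exponent of a single gradient evaluation. Our contribution is to attain the whole tradeoff \eqref{eq:law} without randomness, in every norm, and for a gap that one oracle call verifies.

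Several ingredients have predecessors. Correcting an approximate implicit step by a fresh gradient is the principle of accelerated hybrid proximal extragradient methods \cite{MS}, and Kovalev et al.\ \cite{KBBGS} use it to exploit a cheap surrogate. Our second reduction is a Bregman version of Allen-Zhu's recursive regularization \cite{AZ}; a different route to small gradients in general norms is mirror duality \cite{KPODR}. The lower bounds adapt the classical constructions of \cite{NY,Nem92,GN,WS}.

As an application, we treat entropic Jordan--Kinderlehrer--Otto (JKO) steps \cite{JKO,Peyre} with convex quadratic energies, including the granular-media energy of \cite{CX}. In space dimension $d\leq3$, coarsening the source measure gives $\gamma=d/2$. The factor $\sqrt\kappa$ in the resulting bound on kernel evaluations becomes $\kappa^{(4-d)/8}$, up to logarithms.

Section~\ref{sec:prelim} fixes the oracle model and the gaps. Section~\ref{sec:method} derives the two reductions and the method, and Section~\ref{sec:analysis} bounds its cost. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:applications} the applications, and Section~\ref{sec:conclusion} some open questions.

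\section{Inexact oracles for regularized convex problems}\label{sec:prelim}

\subsection{The problem and the oracle}
Let $\|\cdot\|$ be any norm on $\R^m$, with dual norm $\|\cdot\|_*$.

\medskip
\noindent\emph{Assumption {\rm(S)}.} The function $F:\R^m\to\R$ is convex and differentiable, with $\|\nabla F(x)-\nabla F(y)\|_*\leq\Lambda\|x-y\|$ for all $x,y$. The function $T:\R^m\to\R\cup\{+\infty\}$ is proper, closed, and $\sigma$-strongly convex in $\|\cdot\|$.
\medskip

We use the duality between smoothness and strong convexity \cite[Section~3.5]{Zal}: under (S), $F^*$ is $1/\Lambda$-strongly convex and $T^*$ is $1/\sigma$-smooth in $\|\cdot\|_*$. Problem \eqref{eq:problem} has a unique minimizer $x^\star$. The point $v^\star=-\nabla F(x^\star)$ minimizes $f$, with $x^\star=z(v^\star)$ and $f(v^\star)=-\Phi(x^\star)$.

Unlike \cite{CX}, we do not need $F$ to be Legendre or strongly convex, but we do need its smoothness to be global. If $F$ is also $\mu$-strongly convex, and the relative-smoothness condition of \cite{CX} holds everywhere with constant $L>1$, then one can take $\kappa=(L-1)\Lambda/\mu$.

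An \emph{oracle call} at $v$ with tolerance $\delta>0$ returns a point $\Orc(v,\delta)$ such that
\begin{equation}\label{eq:inexact}
\|\Orc(v,\delta)-z(v)\|\leq\delta.
\end{equation}
Nothing else is assumed. The answer may depend on the whole history and may lie outside the domain of $T$. Our method uses no values of $T$ or $T^*$.

\subsection{The primal--dual gaps}
Define the nonnegative Fenchel gaps
$$
G_F(x,v):=F(x)+F^*(-v)+\langle v,x\rangle,\qquad
G_T(x,v):=T(x)+T^*(v)-\langle v,x\rangle.
$$
Their sum is $\Phi(x)+f(v)$, and $G_T(z(v),v)=0$. Hence the dual gap and the stopping gap are
\begin{equation}\label{eq:gaps}
\begin{aligned}
\D(v)&:=f(v)-f(v^\star)=\min_x\,[G_F(x,v)+G_T(x,v)],\\
S(v)&=G_F(z(v),v)=\D(v)+\Phi(z(v))-\Phi(x^\star).
\end{aligned}
\end{equation}
The minimum is attained at $x^\star$. For $v=-\nabla F(x)$, the gap $S(v)$ is the Bregman divergence $D_F(x^{++},x)$ used in \cite{CX}, where $x^{++}=z(v)$. We only evaluate gaps at points with $F^*(-v)<\infty$. This property holds on the range of $-\nabla F$ and is preserved by convex combinations.

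\begin{lemma}[Comparison of gaps]\label{lem:gaps}
Under {\rm(S)}, the function $\sqrt{G_F(\cdot,v)}$ is Lipschitz with constant $\sqrt{\Lambda/2}$. Moreover,
\begin{align}
G_F(x',v)&\leq2G_F(x,v)+\Lambda\|x'-x\|^2,\label{eq:shift}\\
G_T(x,v)&\geq\tfrac\sigma2\|x-z(v)\|^2,\label{eq:growth}\\
S(v)&\leq2\max\{1,\kappa\}\,\D(v).\label{eq:SD}
\end{align}
\end{lemma}
\begin{proof}
The function $g=G_F(\cdot,v)$ is nonnegative and $\Lambda$-smooth, so $\|\nabla g(x)\|_*^2\leq2\Lambda g(x)$. With $r=\|x'-x\|$,
$$
g(x')\leq g(x)+r\sqrt{2\Lambda g(x)}+\tfrac\Lambda2r^2=\bigl(\sqrt{g(x)}+r\sqrt{\Lambda/2}\bigr)^2.
$$
This gives the Lipschitz bound and \eqref{eq:shift}. The function $G_T(\cdot,v)$ is $\sigma$-strongly convex and attains its minimum value zero at $z(v)$, which gives \eqref{eq:growth}. Together they imply
$$
S(v)\leq2G_F(x^\star,v)+\Lambda\|z(v)-x^\star\|^2\leq2G_F(x^\star,v)+2\kappa G_T(x^\star,v),
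$$
and \eqref{eq:SD} follows from \eqref{eq:gaps}.
\end{proof}

\begin{proposition}[A stopping test from one inexact call]\label{prop:test}
Under {\rm(S)}, the point $\tilde z=\Orc(v,\delta)$ satisfies
$$
\Bigl|\sqrt{S(v)}-\sqrt{G_F(\tilde z,v)}\Bigr|\leq\delta\sqrt{\Lambda/2}.
$$
\end{proposition}
\begin{proof}
Apply the Lipschitz bound of Lemma~\ref{lem:gaps} to $\tilde z$ and $z(v)$.
\end{proof}

The quantity $G_F(\tilde z,v)$ is computed from $F$ and its conjugate. One call therefore supplies an upper bound for $S(v)$, and hence for $\D(v)$. For a target gap $\Delta$, we call
$$
\varepsilon:=\sqrt{\Delta/\Lambda}
$$
the \emph{accuracy scale}. If $S(v)\leq\Delta$, then $z(v)$ has objective error at most $\Delta$, and one more call with tolerance $\varepsilon$ locates this point to within $\varepsilon$.

\subsection{Well-conditioned problems}
For small $\kappa$, the unrelaxed oracle iteration suffices.

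\begin{lemma}[Fixed-point step]\label{lem:base}
Assume {\rm(S)}, $\kappa\leq1/8$, and $\D(v)\leq B$. Let $\tilde z=\Orc(v,\delta)$ with $\Lambda\delta^2=B/8$, and set $v^+=-\nabla F(\tilde z)$. Then $\D(v^+)\leq B/2$.
\end{lemma}
\begin{proof}
Smoothness of $F$ and of $T^*$ gives
$$
G_F(x^\star,v^+)\leq\frac\Lambda2\|\tilde z-x^\star\|^2,\qquad
G_T(x^\star,v^+)\leq\frac1{2\sigma}\|v^+-v^\star\|_*^2\leq\frac{\kappa\Lambda}2\|\tilde z-x^\star\|^2.
$$
By \eqref{eq:growth}, $\|\tilde z-x^\star\|^2\leq2\delta^2+4B/\sigma$. Thus $\D(v^+)\leq(1+\kappa)(\Lambda\delta^2+2\kappa B)\leq27B/64$.
\end{proof}

\section{Multilevel acceleration of generalized conditional gradient methods}\label{sec:method}
We derive two reductions from \eqref{eq:problem} to problems of the same type. In both, a call to the new oracle is one call to the original oracle with the same tolerance. Assumption (S) holds throughout this section.

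\subsection{An implicit primal--dual step}
The best-response flow of the saddle function associated with \eqref{eq:problem} is
$$
x'=z(v)-x,\qquad v'=-\nabla F(x)-v.
$$
Such flows decrease the duality gap exponentially \cite{HS}. The explicit discretization is the nonaccelerated two-average method of \cite{ZZ}. We use the implicit discretization \eqref{eq:implicit}.

Fix a state $(x,v)$ and $0<\alpha\leq1/2$, and write $\beta=1-\alpha$. Define
\begin{equation}\label{eq:sub}
\hat F(\xi):=\frac1\alpha F(\beta x+\alpha\xi),\qquad
\hat T(\xi):=\frac1\alpha\bigl(T(\xi)-\beta\langle v,\xi\rangle\bigr).
\end{equation}
Hats denote quantities that belong to the problem $\min(\hat F+\hat T)$.

\begin{lemma}[The step problem]\label{lem:sub}
The pair \eqref{eq:sub} satisfies {\rm(S)} with $\hat\Lambda=\alpha\Lambda$, $\hat\sigma=\sigma/\alpha$, and $\hat\kappa=\alpha^2\kappa$. Its oracle is $\hat z(w)=z(\beta v+\alpha w)$, and
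$$
G_{\hat F}(\xi,w)=\frac1\alpha G_F(\beta x+\alpha\xi,w),\qquad
G_{\hat T}(\xi,w)=\frac1\alpha G_T(\xi,\beta v+\alpha w).
$$
\end{lemma}
\begin{proof}
We have $\nabla\hat F(\xi)=\nabla F(\beta x+\alpha\xi)$, which gives $\hat\Lambda$, and the value of $\hat\sigma$ is immediate. The conjugates are
$$
\hat F^*(-w)=\alpha^{-1}\bigl(F^*(-w)+\beta\langle w,x\rangle\bigr),\qquad
\hat T^*(w)=\alpha^{-1}T^*(\beta v+\alpha w).
$$
The remaining claims follow by substitution.
\end{proof}

The optimality conditions $\xi=\hat z(w)$ and $w=-\nabla\hat F(\xi)$ are equivalent to \eqref{eq:implicit}. Given an approximate dual solution $w$, we update
\begin{equation}\label{eq:step}
v^+=\beta v+\alpha w,\qquad
x^+=\beta x+\alpha\,\Orc(v^+,\delta),\qquad
y^+=\beta y+\alpha z(v^+).
\end{equation}
The variable $y$ averages the exact oracle points and appears only in the analysis. Our Lyapunov function is
\begin{equation}\label{eq:energy}
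\E(x,y,v):=G_F(x,v)+G_T(y,v)+2\Lambda\|x-y\|^2.
\end{equation}
For $x=y$ it is the primal--dual energy of \cite{CX}.

\begin{proposition}[One inexact step]\label{prop:step}
Let $\E=\E(x,y,v)<\infty$. Then
\begin{equation}\label{eq:warm}
\D(v)\leq2\E,\qquad\hat\D(v)\leq2\E/\alpha.
\end{equation}
For every $w$ with $F^*(-w)<\infty$, the update \eqref{eq:step} satisfies
\begin{equation}\label{eq:onestep}
\E(x^+,y^+,v^+)\leq\Bigl(1-\frac\alpha2\Bigr)\E+2\alpha\hat S(w)+4\alpha\Lambda\delta^2.
\end{equation}
\end{proposition}
\begin{proof}
Use $y$ as a test point in \eqref{eq:gaps}. With Lemma~\ref{lem:sub}, this gives
$$
\D(v)\leq G_F(y,v)+G_T(y,v),\qquad
\alpha\hat\D(v)\leq G_F(\beta x+\alpha y,v)+G_T(y,v).
$$
Both right-hand sides are at most $2\E$ by \eqref{eq:shift}, which proves \eqref{eq:warm}.

Write $z=z(v^+)$ and $\tilde z=\Orc(v^+,\delta)$. Strong convexity of $F^*$ yields
$$
G_F(x^+,v^+)\leq\beta G_F(x^+,v)+\alpha G_F(x^+,w)-\frac{\alpha\beta}{2\Lambda}\|v-w\|_*^2.
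$$
Insert the identity
$$
G_F(x^+,v)=G_F(x,v)+G_F(x^+,w)-G_F(x,w)+\langle v-w,x^+-x\rangle.
$$
Since $G_F(x,w)\geq0$ and $x^+-x=\alpha(\tilde z-x)$, we obtain
\begin{equation}\label{eq:Fpart}
G_F(x^+,v^+)\leq\beta G_F(x,v)+G_F(x^+,w)+\alpha\beta\langle v-w,\tilde z-x\rangle-\frac{\alpha\beta}{2\Lambda}\|v-w\|_*^2.
\end{equation}
As in \cite{CX}, convexity and $G_T(z,v^+)=0$ give $G_T(y^+,v^+)\leq\beta G_T(y,v^+)$. Convexity of $T^*$ gives $T^*(v^+)-T^*(v)\leq\langle v^+-v,z\rangle$. Therefore
\begin{equation}\label{eq:Tpart}
G_T(y^+,v^+)\leq\beta G_T(y,v)-\alpha\beta\langle v-w,z-y\rangle.
\end{equation}

Add \eqref{eq:Fpart} and \eqref{eq:Tpart}. The pairings cancel except for the oracle errors, and Young's inequality gives
$$
\langle v-w,(\tilde z-z)-(x-y)\rangle-\frac1{2\Lambda}\|v-w\|_*^2\leq\Lambda\delta^2+\Lambda\|x-y\|^2.
$$
Also $\|x^+-y^+\|^2\leq\beta\|x-y\|^2+\alpha\delta^2$. The total coefficient of $\Lambda\|x-y\|^2$ is thus at most $2\beta+\alpha=2(1-\alpha/2)$, and
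$$
\E(x^+,y^+,v^+)\leq(1-\alpha/2)\E+G_F(x^+,w)+3\alpha\Lambda\delta^2.
$$
Finally, $G_F(\beta x+\alpha z,w)=\alpha\hat S(w)$ by Lemma~\ref{lem:sub}. Hence \eqref{eq:shift} gives $G_F(x^+,w)\leq2\alpha\hat S(w)+\alpha^2\Lambda\delta^2$, and \eqref{eq:onestep} follows.
\end{proof}

The answers used to find $w$ do not enter the average $x^+$. They affect \eqref{eq:onestep} only through $\hat S(w)$, which may be as large as a fixed fraction of $\E$.

\subsection{From the dual gap to the stopping gap}
Proposition~\ref{prop:step} needs a small stopping gap as input and yields a small dual gap as output. Passing between them by \eqref{eq:SD} would divide the accuracy scale by $\sqrt\kappa$. We avoid this loss by strengthening the regularizer in stages.

Let $J\geq0$ be the least integer with $2^J\geq\kappa$. Given $u_0$ and a target $\Delta$, define for $0\leq j\leq J$
\begin{equation}\label{eq:stages}
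s_j=2^j,\qquad\Delta_j=\frac{\Delta}{6(j+1)^2},\qquad T_j=T+(s_j-1)G_T(\cdot,u_j).
\end{equation}
The pair $(F,T_j)$ satisfies (S) with the same $\Lambda$ and with condition number $\kappa/s_j$. Its conjugate regularizer is
\begin{equation}\label{eq:Tj}
T_j^*(v)=s_jT^*\Bigl(u_j+\frac{v-u_j}{s_j}\Bigr)-(s_j-1)T^*(u_j),
\end{equation}
so its oracle is $z(u_j+(v-u_j)/s_j)$. Write $f_j$ and $\D_j$ for its dual objective and dual gap. Stage $j$ finds a point $v_j$ and moves the center:
\begin{equation}\label{eq:center}
\D_j(v_j)\leq\Delta_j,\qquad u_{j+1}=u_j+\frac{v_j-u_j}{s_j}.
\end{equation}

\begin{lemma}[Reduction of the stopping gap]\label{lem:stages}
Let $\D(u_0)<\infty$ and $1\leq j\leq J$. If \eqref{eq:center} holds at stages $0,\ldots,j-1$, then $\D_j(u_j)\leq\Delta$. If it holds at all stages $0,\ldots,J$, then $S(u_{J+1})\leq\Delta$; this includes the case $J=0$.
\end{lemma}
\begin{proof}
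Let $x_j^\star$ minimize $F+T_j$, and let $M_j$ be the minimum value. Since $T_j\geq T=T_0$, we have $M_j\geq M_0=\Phi(x^\star)$.

We first bound the dual gaps of the centers. Convexity of $F^*$ and \eqref{eq:Tj} give
$$
s_jf(u_{j+1})\leq f_j(v_j)+(s_j-1)f(u_j).
$$
Here $f_j(v_j)\leq\Delta_j-M_j\leq\Delta_0-M_0$. Hence $s_j\D(u_{j+1})\leq\Delta_0+(s_j-1)\D(u_j)$. Because $s_0=1$, induction shows that $\D(u_j)\leq\Delta_0$ for all $j\geq1$.

Next we bound the growth of $M_j$. By \eqref{eq:Tj} and \eqref{eq:gaps},
$$
s_jG_T(x_j^\star,u_{j+1})=G_{T_j}(x_j^\star,v_j)\leq\Delta_j.
$$
Using $x_j^\star$ as a test point at stage $j+1$, we get
$$
M_{j+1}\leq\Phi(x_j^\star)+(2s_j-1)G_T(x_j^\star,u_{j+1})\leq M_j+2\Delta_j.
$$
Since $f_j(u_j)=f(u_j)$ and $\Delta_0+2\sum_{i\geq0}\Delta_i\leq\Delta$, it follows that $\D_j(u_j)=\D(u_j)+M_j-M_0\leq\Delta$.

The last stage has condition number at most one, and its oracle point at $v_J$ is $z(u_{J+1})$. Applying \eqref{eq:SD} to that stage gives
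$$
\Phi(z(u_{J+1}))\leq(F+T_J)(z(u_{J+1}))\leq M_J+2\Delta_J.
$$
By \eqref{eq:gaps}, $S(u_{J+1})\leq\Delta_0+2\sum_{j\leq J}\Delta_j\leq\Delta$.
\end{proof}

\subsection{The algorithm}
The method consists of two routines that call each other. Each problem is passed with its own constants $\Lambda$ and $\kappa$ and its own oracle, as given above. A \emph{step rule} assigns a value $\alpha(\kappa)\in(0,1/2]$ to each condition number. We choose the rule in Section~\ref{sec:analysis}.

\begin{algorithm}[H]
\caption{$\mathrm{Solve}(F,T,u_0,B,\Delta)$}\label{alg:solve}
\begin{algorithmic}[1]
\REQUIRE $\D(u_0)\leq B$ and $0<\Delta\leq B$.
\STATE Set $B_0=B$ and $B_j=\Delta$ for $j\geq1$.
\FOR{$j=0,\ldots,J$}
\STATE Form $T_j$ by \eqref{eq:stages} and set $v_j=\mathrm{Dual}(F,T_j,u_j,B_j,\Delta_j)$.
\STATE Set $u_{j+1}=u_j+2^{-j}(v_j-u_j)$.
\ENDFOR
\RETURN $u_{J+1}$.
\end{algorithmic}
\end{algorithm}

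\begin{algorithm}[H]
\caption{$\mathrm{Dual}(F,T,v,B,\Delta)$}\label{alg:dual}
\begin{algorithmic}[1]
\REQUIRE $\D(v)\leq B$ and $0<\Delta\leq B$.
\IF{$\kappa\leq1/8$}
\WHILE{$B>\Delta$}
\STATE $v\gets-\nabla F\bigl(\Orc(v,\sqrt{B/(8\Lambda)})\bigr)$; \quad $B\gets B/2$.
\ENDWHILE
\ELSE
\STATE Set $\alpha=\alpha(\kappa)$, $E=5(1+\kappa)B$, and $x=\Orc(v,\sqrt{E/(32\Lambda)})$.
\WHILE{$2E>\Delta$}
\STATE Form $\hat F,\hat T$ by \eqref{eq:sub} and set $w=\mathrm{Solve}(\hat F,\hat T,v,2E/\alpha,E/16)$.
\STATE $v\gets(1-\alpha)v+\alpha w$.
\STATE $x\gets(1-\alpha)x+\alpha\,\Orc(v,\sqrt{E/(32\Lambda)})$.
\STATE $E\gets(1-\alpha/4)E$.
\ENDWHILE
\ENDIF
\RETURN $v$.
\end{algorithmic}
\end{algorithm}

\emph{Cost.} The only vector operations are oracle calls, gradients of $F$, and convex combinations. There is at most one gradient of $F$ per call. The sequence of tolerances depends only on $\Lambda,\kappa,B,\Delta$ and the step rule, so it is known before the first call.

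\section{Convergence analysis}\label{sec:analysis}
We first verify the two routines and then count their calls. Below, $C$ denotes an absolute constant and $C_\gamma$ a constant that depends only on $\gamma$. Their values may change between occurrences.

\subsection{Proof outline}
Up to logarithms, one level of the recursion replaces a problem by $1/\alpha$ step problems. Their condition number is $\alpha^2\kappa$, and their accuracy scale is $\varepsilon/\sqrt\alpha$. Both quantities in \eqref{eq:law} are invariant under this replacement:
$$
\frac1\alpha\sqrt{\alpha^2\kappa}=\sqrt\kappa,\qquad
\frac1\alpha\Bigl(\frac\varepsilon{\sqrt\alpha}\Bigr)^{-2}=\varepsilon^{-2}.
$$
There are two losses. Each level makes about $1/\alpha$ calls at its own accuracy scale, and each level contributes logarithmic factors. The step rule balances them.

\subsection{Global convergence}

\begin{theorem}[Convergence for arbitrary errors]\label{thm:correct}
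Assume {\rm(S)} and \eqref{eq:inexact}, and fix any step rule. On inputs that meet their requirements, both routines terminate. The output $v$ of $\mathrm{Dual}$ satisfies $\D(v)\leq\Delta$, and the output $u$ of $\mathrm{Solve}$ satisfies $S(u)\leq\Delta$.
\end{theorem}
\begin{proof}
We prove both claims for $\kappa\leq4^i/8$ by induction on $i\geq0$. The claim for Dual in this range implies the claim for Solve in the same range. Indeed, no stage increases the condition number, and Lemma~\ref{lem:stages} verifies the inputs of the stages and the final output.

For $\kappa\leq1/8$, the claim for Dual follows from Lemma~\ref{lem:base}. Otherwise, initialize $y=z(v)$ and update it by \eqref{eq:step}. We show that $\E(x,y,v)\leq E$ whenever the loop condition is tested. Initially, \eqref{eq:shift} and \eqref{eq:SD} give
$$
\E\leq2S(v)+\frac{3E}{32}\leq4(1+\kappa)B+\frac{3E}{32}\leq E.
$$
If $\E\leq E$, the input of the inner call is valid by \eqref{eq:warm}. Its condition number is at most $\kappa/4$, so the induction hypothesis gives $\hat S(w)\leq E/16$. By \eqref{eq:onestep}, the new energy is at most
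$$
\Bigl(1-\frac\alpha2+\frac\alpha8+\frac\alpha8\Bigr)E=\Bigl(1-\frac\alpha4\Bigr)E.
$$
At exit, \eqref{eq:warm} gives $\D(v)\leq2E\leq\Delta$.
\end{proof}

\subsection{The square-root law}
Fix a step rule and $\gamma>0$. The \emph{normalized cost} of a run with accuracy scale $\varepsilon=\sqrt{\Delta/\Lambda}$ is $\sum_t(\varepsilon/\delta_t)^\gamma$, where the sum includes the calls of all inner runs. Let $W(\kappa)$ and $V(\kappa)$ be its suprema over all runs of Dual and Solve, respectively, with condition number $\kappa$. In particular, the suprema range over all ratios $B/\Delta\geq1$.

\begin{lemma}[Cost recursion]\label{lem:cost}
We have $W(\kappa)\leq C_\gamma$ for $\kappa\leq1/8$. For $\kappa>1/8$ and $\alpha=\alpha(\kappa)$,
\begin{equation}\label{eq:W}
W(\kappa)\leq C_\gamma\bigl(\alpha^{-1}+\alpha^{\gamma/2-1}V(\alpha^2\kappa)\bigr).
\end{equation}
For every $\kappa>0$,
\begin{equation}\label{eq:V}
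V(\kappa)\leq6^{\gamma/2}\sum_{j=0}^J(j+1)^\gamma\,W(2^{-j}\kappa).
\end{equation}
\end{lemma}
\begin{proof}
In the first branch of Dual, a call has normalized cost $(8\Delta/B)^{\gamma/2}$. The successive values of $B$ exceed $\Delta$ and are halved each time, so these costs sum to at most $C_\gamma$.

In the second branch, the loop is executed at values $E>\Delta/2$ that form a geometric sequence with ratio $1-\alpha/4$. Thus
$$
\sum_E\Bigl(\frac\Delta E\Bigr)^{\gamma/2}\leq\frac{2^{\gamma/2}}{1-e^{-\alpha\gamma/8}}\leq\frac{C_\gamma}\alpha.
$$
The direct call in an iteration costs $(32\Delta/E)^{\gamma/2}$. The initial call costs the same as the direct call of the first iteration. The inner run has squared accuracy scale $E/(16\alpha\Lambda)$, so it costs at most $(16\alpha\Delta/E)^{\gamma/2}V(\alpha^2\kappa)$. Summation proves \eqref{eq:W}.

Stage $j$ of Solve has accuracy scale $\varepsilon/(\sqrt6\,(j+1))$, which gives \eqref{eq:V}.
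\end{proof}

\begin{theorem}[Square-root law]\label{thm:law}
Assume {\rm(S)} and \eqref{eq:inexact}, with $\kappa\geq1$. Set
$$
\ell=\log(16\kappa),\qquad q=\bigl\lfloor\sqrt{\ell/\log\ell}\bigr\rfloor,
$$
and use the constant step $\alpha=e^{-\ell/(2q)}$ at all levels. Let $\D(u_0)\leq B$ and $\Delta=\Lambda\varepsilon^2\leq B$. Then Algorithm~\ref{alg:solve} returns $u$ with $S(u)\leq\Delta$, and its calls satisfy \eqref{eq:law} with
$$
\omega=\exp\bigl(C\sqrt{\ell\log\ell}\bigr).
$$
In particular, for every $\delta>0$, at most $\omega\,\delta^2/\varepsilon^2$ calls have tolerance at most $\delta$.
\end{theorem}
\begin{proof}
Since $\ell>e$, we have $q\geq1$ and
$$
\log2<\tfrac12\sqrt{\ell\log\ell}\leq\log(1/\alpha)\leq\sqrt{\ell\log\ell}.
$$
The step is therefore admissible, and Theorem~\ref{thm:correct} gives $S(u)\leq\Delta$.

Call a run \emph{of height at most $i$} if its condition number is at most $\min\{\kappa,\alpha^{-2i}/8\}$. The original run has height at most $q$, because $\alpha^{-2q}=16\kappa$. For $i\geq1$, the step problems of a run of height at most $i$ have height at most $i-1$. Every run of Solve has at most $2\ell$ stages.

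Let $V_i$ be the supremum of the normalized cost over runs of Solve of height at most $i$. Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:Vi}
V_0\leq C_\gamma,\qquad V_i\leq C_\gamma\ell^{\gamma+1}\bigl(\alpha^{-1}+\alpha^{\gamma/2-1}V_{i-1}\bigr).
\end{equation}
This recursion is valid for every constant step. For $\gamma=2$ it yields $V_q\leq\alpha^{-1}(C\ell^3)^{q+1}$.

To count the calls, let $N_i$ be the supremum, over the same runs, of the number of calls divided by $\log(eB/\Delta)$. Each stage has $B_j/\Delta_j\leq24\ell^2B/\Delta$, so it makes at most $C\alpha^{-1}\ell\log(eB/\Delta)$ iterations. Every inner run of Solve has gap ratio $32/\alpha$, and $\log(32e/\alpha)\leq C\ell$. Hence
$$
N_0\leq C,\qquad N_i\leq C\ell^3\alpha^{-1}(1+N_{i-1}).
$$
It follows that $N_q\leq\alpha^{-q}(C\ell^3)^{q+1}=4\sqrt\kappa\,(C\ell^3)^{q+1}$.

Both $\alpha^{-1}$ and $(C\ell^3)^{q+1}$ are at most $\exp(C\sqrt{\ell\log\ell})$. This proves \eqref{eq:law}. Each call with tolerance at most $\delta$ contributes at least $\delta^{-2}$ to the sum in \eqref{eq:law}, which gives the last claim.
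\end{proof}

For example, suppose that only two oracles exist: the exact one and a cheap surrogate with a fixed error $\delta\geq\varepsilon$. All but $\omega\,\delta^2/\varepsilon^2$ of the calls can then be sent to the surrogate.

\subsection{Power-law costs}
For a given cost exponent $\gamma\neq2$, a suitable step rule reduces the overhead to a power of $\ell=\log(16\kappa)$.

\begin{theorem}[Total oracle cost]\label{thm:power}
Assume {\rm(S)} and \eqref{eq:inexact}, with $\kappa\geq1$, and let $\gamma>0$, $\gamma\neq2$. There is a step rule such that, for $\D(u_0)\leq B$ and $\Delta=\Lambda\varepsilon^2\leq B$, Algorithm~\ref{alg:solve} returns $u$ with $S(u)\leq\Delta$ at cost
$$
\sum_t\delta_t^{-\gamma}\leq C_\gamma\,\ell^{C_\gamma}\,\kappa^{(2-\gamma)_+/4}\,\varepsilon^{-\gamma}.
$$
The bound does not depend on $B$, the dimension, or the norm.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:correct}, only the cost has to be estimated.

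Let $\gamma>2$. Choose the largest constant step $\alpha\leq1/2$ for which the coefficient $C_\gamma\ell^{\gamma+1}\alpha^{\gamma/2-1}$ in \eqref{eq:Vi} is at most $1/2$. Then $1/\alpha\leq C_\gamma\ell^{C_\gamma}$, and induction gives $V_i\leq2C_\gamma\ell^{\gamma+1}/\alpha$ for all $i$.

Now let $\gamma<2$, put $a=(2-\gamma)/4$, and use the rule $\alpha(s)=\min\{1/2,s^{-a}\}$. For $s\leq2^{1/a}$, all steps equal $1/2$ and the recursion has bounded depth. Hence $W(s),V(s)\leq C_\gamma$ in this range. Define
$$
K(r):=\sup_{0<s\leq r}\frac{V(s)}{\max\{1,s\}^a},\qquad r\geq1.
$$
For $2^{1/a}<s\leq r$, we have $\alpha=s^{-a}$ and $\alpha^2s=s^{\gamma/2}\geq1$. Since $\gamma/2-1+2a=0$, estimate \eqref{eq:W} gives
$$
W(s)\leq C_\gamma\bigl(s^a+\alpha^{\gamma/2-1}(\alpha^2s)^aK(r^{\gamma/2})\bigr)=C_\gamma s^a\bigl(1+K(r^{\gamma/2})\bigr).
$$
After enlarging $C_\gamma$, this bound holds for all $1/2\leq s\leq r$. A run of Solve with condition number $s\in[1,r]$ has all its stages in that interval. The series $\sum_j(j+1)^\gamma2^{-aj}$ converges, so \eqref{eq:V} yields
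$$
K(r)\leq C_\gamma\bigl(1+K(r^{\gamma/2})\bigr).
$$
Starting from $r=\kappa$, at most $C_\gamma\log\ell$ substitutions reach $r\leq2$, where $K(r)\leq C_\gamma$. Thus $K(\kappa)\leq C_\gamma\ell^{C_\gamma}$.
\end{proof}

\begin{remark}
The modulus $\sigma$ need not be known. Run Solve from $u_0$ with target $\Delta/4$ and the guesses $1,2,4,\ldots$ for $\kappa$. After each run, compute $\tilde z=\Orc(u,\varepsilon/\sqrt8)$ and accept if $G_F(\tilde z,u)\leq9\Delta/16$. By Proposition~\ref{prop:test}, acceptance implies $S(u)\leq\Delta$, and every guess of at least $\kappa$ is accepted. The cost of a run does not depend on whether the guess is correct. The cost bounds therefore grow by a factor $O(\ell)$.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section the norm is Euclidean and $F(x)=\frac\Lambda2\|x\|^2$. A method knows $F$ and $\kappa$, may query any points, and may do any computation between calls. Replacing $T$ by $\Lambda\varepsilon^2T(\cdot/\varepsilon)$, and $F$ likewise, multiplies gaps by $\Lambda\varepsilon^2$ and oracle points by $\varepsilon$. In the proofs we may thus take $\Lambda=\varepsilon=1$, so that
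$$
f(v)=\tfrac12\|v\|^2+T^*(v),\qquad S(v)=\tfrac12\|z(v)+v\|^2.
$$

\subsection{Necessity of the square-root law}
The next bound holds already for the dual gap, and hence also for the stopping gap. The instance is a smoothed Nemirovski function \cite{NY,GN} with random directions, as in \cite{WS}. Its gradients are so small that coarse calls can be answered by zero.

\begin{theorem}[Accurate calls are necessary]\label{thm:lower}
Let $\kappa\geq1$, and let $k$ be an integer with $1\leq k\leq\lceil\sqrt\kappa/10\rceil$. The following holds in a dimension $m$ that is polynomial in $\kappa$. Suppose that a randomized method returns $v$ with $\D(v)\leq\Lambda\varepsilon^2$ with probability at least $2/3$, for every $(\Lambda/\kappa)$-strongly convex $T$ with $\D(0)\leq11\Lambda\varepsilon^2$ and every oracle satisfying \eqref{eq:inexact}. Then on some such instance, with probability at least $1/2$, it makes at least $k$ calls with tolerance below $3\varepsilon\sqrt k$.
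\end{theorem}
\begin{proof}
Put $\sigma=1/\kappa$, $a=3\sqrt k$, $b=5\sigma a^2$, and $\zeta=\sigma/8$. The range of $k$ gives $24k(k-1)\sigma\leq1$ and $\zeta^2\leq1/(4k)$. Split $\R^m$ into $k$ blocks of size $n=\lceil128\kappa^2\log(12k^2)\rceil$. Let $u_i$ be supported on block $i$, with independent uniform entries $\pm n^{-1/2}$. These vectors are orthonormal. For $1\leq t\leq k$, define
$$
h_t(p)=\max\Bigl\{a(\|p\|-4a),\ \max_{i\leq t}\bigl[a\langle u_i,p\rangle-(i-1)b\bigr]\Bigr\},\qquad
H_t(v)=\min_p\Bigl\{h_t(p)+\frac{\|p-v\|^2}{2\sigma}\Bigr\}.
$$
Take $T=h_k^*+\frac\sigma2\|\cdot\|^2$, so that $T^*=H_k$. Each $h_t$ is $a$-Lipschitz. Thus $\|\nabla H_t\|\leq a$, and the minimizer $p$ in the definition of $H_t(v)$ lies within distance $\sigma a$ of $v$. The oracle answers zero if the tolerance is at least $a$. All other calls are called \emph{accurate} and are answered exactly.

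Minimizing first over $v$ gives $\min f=\min_p\{h_k(p)+\|p\|^2/(2+2\sigma)\}$. For an upper bound, test with $p=-(1+\sigma)(a/k)\sum_iu_i$. For a lower bound, replace $h_k$ by the average of its affine pieces. We obtain
\begin{equation}\label{eq:minf}
-\frac{(1+\sigma)a^2}{2k}-(k-1)b\leq\min f\leq-\frac{(1+\sigma)a^2}{2k}.
\end{equation}
Since $f(0)\leq h_k(0)=0$, this gives $\D(0)\leq9+45/24<11$.

We claim that
\begin{equation}\label{eq:hide}
|\langle u_i,v\rangle|\leq\zeta\|v\|\ \text{ for all }i\geq t\quad\Longrightarrow\quad\nabla H_k(v)=\nabla H_t(v).
\end{equation}
It suffices to show that $h_k=h_t$ on the ball $\|p-v\|\leq\sigma a$. If $\|v\|\leq8a$, then $|\langle u_i,p\rangle|\leq2\sigma a$ there for $i\geq t$. Each piece $i>t$ lies below piece $t$, because $4\sigma a^2<b$. If $\|v\|>8a$, each piece $i>t$ is at most $a\|v\|/4$, whereas $a(\|p\|-4a)\geq3a\|v\|/8$. This proves \eqref{eq:hide}.

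Simulate the method by answering its $t$th accurate call with $\nabla H_t$. Stop at its output or just before its $k$th accurate call. In this simulation, the $t$th accurate query is independent of $u_t,\ldots,u_k$, and the output, if reached, is independent of $u_k$. For $v$ independent of $u_i$, Hoeffding's inequality gives
$$
\mathbb P\bigl(|\langle u_i,v\rangle|>\zeta\|v\|\bigr)\leq2e^{-n\zeta^2/2}\leq\frac1{6k^2}.
$$
There are at most $k^2$ such pairs. With probability at least $5/6$, none of these events occurs, and then the simulation agrees with the true run by \eqref{eq:hide}.

In that case, an output $v$ produced after fewer than $k$ accurate calls has $|\langle u_k,v\rangle|\leq\zeta\|v\|$. Bounding $h_k$ below by its last affine piece gives
$$
f(v)\geq\tfrac12\|v\|^2-a\zeta\|v\|-(k-1)b-\tfrac12\sigma a^2.
$$
Together with \eqref{eq:minf}, this yields
$$
\D(v)\geq a^2\Bigl(\frac1{2k}-6(k-1)\sigma-\frac{\zeta^2}2\Bigr)\geq\frac{a^2}{8k}>1.
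$$
So the method makes at least $k$ accurate calls with probability at least $2/3-1/6$, taken over its own randomness and the vectors $u_i$. Some fixed choice of these vectors has the same property.
\end{proof}

\begin{corollary}[Optimal cost]\label{cor:lower}
Let a call cost $\delta^{-\gamma}$ with $\gamma>0$. Every method that meets the requirement of Theorem~\ref{thm:lower} in all dimensions has worst-case expected cost at least $c_\gamma\kappa^{(2-\gamma)_+/4}\varepsilon^{-\gamma}$, where $c_\gamma>0$ depends only on $\gamma$.
\end{corollary}
\begin{proof}
The expected cost on the instance above is at least $\frac k2(3\varepsilon\sqrt k)^{-\gamma}$. Take $k=\lceil\sqrt\kappa/10\rceil$ if $\gamma<2$, and $k=1$ otherwise.
\end{proof}

With Theorems~\ref{thm:law} and~\ref{thm:power}, this establishes \eqref{eq:optcost}.

\subsection{Coarse-to-fine methods}
Algorithm~\ref{alg:dual} returns to coarse tolerances between its accurate calls. The following result shows that a deterministic method cannot dispense with this. It combines the Krylov lower bound of \cite{Nem92} with a linear term that coarse calls cannot detect.

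\begin{theorem}[Monotone tolerances]\label{thm:monotone}
Let $\kappa\geq4$ and $m\geq N+\sqrt\kappa+2$. Suppose that a deterministic method makes at most $N$ calls, with nonincreasing tolerances. Suppose also that it returns $v$ with $S(v)\leq\Lambda\varepsilon^2$ for every $(\Lambda/\kappa)$-strongly convex $T$ with $S(0)\leq5\Lambda\varepsilon^2$ and every oracle satisfying \eqref{eq:inexact}. Then on some such instance it makes more than $\sqrt\kappa/2$ calls with tolerance below $3\varepsilon$.
\end{theorem}
\begin{proof}
Let $k=\lfloor\sqrt\kappa/2\rfloor$. Let $\lambda_0,\ldots,\lambda_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[1,1+\kappa]$, and let $c_j$ be the values at zero of the associated Lagrange basis polynomials. The signs of the $c_j$ alternate. Interpolating the Chebyshev polynomial therefore gives
$$
\Theta:=\sum_j|c_j|=\cosh\bigl(k\operatorname{arcosh}(1+2/\kappa)\bigr)\leq\cosh(2k/\sqrt\kappa)<2.
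$$
Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\sum_jc_jp(\lambda_j)=1$. By the Cauchy--Schwarz inequality, $\sum_j(|c_j|/\Theta)\,p(\lambda_j)^2\geq\Theta^{-2}$. Apply the Lanczos process to $\operatorname{diag}(\lambda_j-1)$ and the unit vector with entries $\sqrt{|c_j|/\Theta}$. It produces an irreducible symmetric tridiagonal matrix $A$ of order $k+1$ such that
\begin{equation}\label{eq:krylov}
0\preceq A\preceq\kappa I,\qquad\|p(I+A)e_1\|>\tfrac12\quad\text{for all such }p.
\end{equation}

For a matrix $U$ with orthonormal columns $u_1,\ldots,u_{k+1}$, define $T$ by
$$
T^*(v)=\tfrac12\langle UAU^\top v,v\rangle+3\langle u_1,v\rangle.
$$
Then $T$ is $1/\kappa$-strongly convex and $S(0)=9/2$. We choose $U$ during the run. Calls with tolerance at least $3$ are answered by zero; by monotonicity they precede all other calls. At the $t$th call with tolerance below $3$, for $t\leq k+1$, choose $u_t$ orthogonal to $u_1,\ldots,u_{t-1}$ and to all queries made so far, including the current one. Then answer exactly. This is possible because the query satisfies $U^\top v\in\operatorname{span}\{e_1,\ldots,e_{t-1}\}$ and $A$ is tridiagonal, so the answer involves only $u_1,\ldots,u_t$. The zero answers are valid, since their queries satisfy $U^\top v=0$ and hence $\|z(v)\|=3$.

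Suppose that the method stops after at most $k$ calls with tolerance below $3$. Choose the remaining columns orthogonal to all queries and to the output $v$. Then $U^\top v\in\operatorname{span}\{e_1,\ldots,e_k\}$, and
$$
U^\top(z(v)+v)=(I+A)U^\top v+3e_1=3p(I+A)e_1
$$
for a polynomial $p$ as above. By \eqref{eq:krylov}, $S(v)>9/8$, a contradiction.
\end{proof}

The cost of such a method exceeds \eqref{eq:optcost} by a factor of order $\kappa^{\min\{\gamma,2\}/4}$.

\section{Applications}\label{sec:applications}

\subsection{Composite minimization without strong convexity}
Every convex function with a $1/\sigma$-Lipschitz gradient has the form $T^*$. The dual problem is therefore a general composite problem, and \eqref{eq:inexact} is a gradient oracle with adjustable accuracy. In the Euclidean case we can drop the smoothness of $F$.

\begin{corollary}[General convex $F$]\label{cor:convex}
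Let the norm be Euclidean, and let $T$ be as in {\rm(S)}. Let $F$ be proper, closed, and convex, with an available proximal map. Suppose that $f$ has a minimizer of norm at most $R$, and that $\bar\kappa:=R^2/(\sigma\Delta)\geq22$. If a call costs $\delta^{-\gamma}$ with $\gamma>0$, then a deterministic method finds $v$ with $f(v)-\min f\leq\Delta$ at oracle cost
$$
(R/\Delta)^\gamma\,\bar\kappa^{(2-\gamma)_+/4+o(1)}.
$$
In sufficiently high dimension, every randomized method with success probability at least $2/3$ has worst-case expected cost at least $c_\gamma(R/\Delta)^\gamma\bar\kappa^{(2-\gamma)_+/4}$.
\end{corollary}
\begin{proof}
Replace $F$ by its Moreau envelope with smoothness constant $\Lambda=R^2/\Delta$. This adds $\|v\|^2/(2\Lambda)$ to $f$ and raises the minimum by at most $\Delta/2$. Start at a negative gradient of the envelope, and obtain $B$ from one call by Proposition~\ref{prop:test}. Then apply Theorem~\ref{thm:law} or~\ref{thm:power} with target $\Delta/2$. The condition number is $\bar\kappa$, and the accuracy scale is $\Delta/(\sqrt2R)$.

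For the lower bound, use the instances of Corollary~\ref{cor:lower} with $\Lambda=R^2/(22\Delta)$ and $\Lambda\varepsilon^2=\Delta$. They have $\kappa=\bar\kappa/22$, and strong convexity of $f$ gives $\|v^\star\|^2\leq2\Lambda\D(0)\leq R^2$.
\end{proof}

The optimal exponent of $1/\Delta$ is thus $\max\{\gamma,(2+3\gamma)/4\}$. For $\gamma\geq2$ it is the exponent $\gamma$ that \cite{PJ} obtains by randomization.

\subsection{Entropic JKO steps}
Let $\sum_i\mu_i\delta_{a_i}$ be a probability measure on $[0,1]^d$, and let $b_1,\ldots,b_m\in[0,1]^d$ be target nodes. Let $T$ be the entropic transport cost from this measure, with quadratic ground cost and entropy weight $0<\theta\leq1$, divided by the JKO parameter $\tau$. Its oracle is \cite{CX}
$$
z(v)=\sum_i\mu_i\pi_v(a_i),\qquad
\pi_v(a)_j=\frac{\exp\bigl((\tau v_j-|a-b_j|^2)/\theta\bigr)}{\sum_l\exp\bigl((\tau v_l-|a-b_l|^2)/\theta\bigr)}.
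$$
The Hessian of $T^*$ is $\tau/\theta$ times an average of covariance forms, so $T$ is $(\theta/\tau)$-strongly convex in $\ell^1$. Consider a quadratic energy
$$
F(\rho)=\langle c,\rho\rangle+\tfrac12\rho^\top Q\rho,\qquad Q\succeq0.
$$
The granular-media energy of \cite{CX} has this form. Assumption (S) holds in $\ell^1$ with $\Lambda=\max\{\theta/\tau,\max_{j,l}|Q_{jl}|\}$ and $\kappa=\Lambda\tau/\theta\geq1$.

For a coarse oracle, divide the cube into cells of side at most $h$, and move the source mass of each cell to its barycenter.

\begin{proposition}[Coarsened transport oracle]\label{prop:jko}
The coarse oracle has $\ell^1$ error at most $(dh/\theta)^2$ for every $v$. For $d\leq3$, Algorithm~\ref{alg:solve} reaches $S(u)\leq\Lambda\varepsilon^2$ with at most
$$
C\,\ell^{C}\,\kappa^{(4-d)/8}\;m\,\theta^{-d}\varepsilon^{-d/2}
$$
kernel evaluations.
\end{proposition}
\begin{proof}
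Along a line, $\pi(t)=\pi_v(a+t\xi)$ is proportional to $\pi_j(0)e^{t\phi_j}$, where $\phi_j=2\langle\xi,b_j\rangle/\theta$. Let $\bar\phi$ and $\operatorname{Var}\phi$ be the mean and variance under $\pi(t)$. Then
$$
\pi_j''=\pi_j\bigl((\phi_j-\bar\phi)^2-\operatorname{Var}\phi\bigr),\qquad
\|\pi''\|_1\leq2\operatorname{Var}\phi\leq2d|\xi|^2/\theta^2.
$$
Expand $\pi_v$ at the barycenter of each cell. The linear terms cancel and $|\xi|^2\leq dh^2$, which proves the error bound.

For $\delta<1$, take $h=\theta\sqrt\delta/d$. A call then needs at most $Cm\theta^{-d}\delta^{-d/2}$ kernel evaluations. For $\delta\geq1$, the answer zero is valid and needs none. Apply Theorem~\ref{thm:power} with $\gamma=d/2$.
\end{proof}

The factors in dimensions one, two, and three are $\kappa^{3/8}$, $\kappa^{1/4}$, and $\kappa^{1/8}$. The count excludes gradients of $F$ and the formation of the coarse measures. It is useful when the source has more atoms than the finest partition has cells. The lower bounds of Section~\ref{sec:lower} concern general regularizers and do not show that this count is optimal for transport.

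\section{Conclusion and future work}\label{sec:conclusion}
For a globally smooth convex energy and a strongly convex regularizer, an accelerated GCG method needs few accurate oracle calls. A deterministic recursion reaches the accuracy scale $\varepsilon$ while its $k$th most accurate call has tolerance at least $\varepsilon\sqrt k/\kappa^{o(1)}$. This holds in every norm and for adversarial errors. In high-dimensional Euclidean spaces, randomization cannot improve the law by more than this subpolynomial factor for $k$ up to order $\sqrt\kappa$.

Three questions remain. We do not know whether $\omega$ can be made polylogarithmic for a deterministic method. The linear rate also needs global smoothness, so energies that contain an entropy, such as the Poisson--Nernst--Planck energy of \cite{CX}, are covered only by Corollary~\ref{cor:convex}. Finally, our constants are not optimized and we report no experiments. A practical version would probably use few levels and terminate the inner solves with the test of Proposition~\ref{prop:test}.

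\end{document}
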